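# Rearrangements and subsequences of a countable family of nonexpansive mappings: the limits of convergence without the AKTT-condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the AKTT-condition can be removed from the iterative method of Bunyawat and Suantai when the order of the mappings $T_j$ may be chosen, each being used at most once. Suppose that the problem has a solution and that the mappings are averaged with the identity by nonincreasing weights $\mu_n$ with $\mu_n/\alpha_n\to\infty$, where $\alpha_n$ are the viscosity steps. In a separable Hilbert space, a single rearrangement gives strong convergence to the usual solution for all admissible data if and only if every $x$ with $T_jx\to x$ is a common fixed point. Without this condition, there is still an infinite subfamily along which the method converges strongly in every order, though not necessarily to a common fixed point.

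Examples mark the limits of these results. If $\mu_n=O(\alpha_n)$, all rearrangements can diverge in the plane, and all subsequences can fail to converge in norm in $\ell^2$. For $\mu_n=0$ and fixed data satisfying the original control conditions, some subsequence nevertheless gives weak convergence. The rearrangement criterion fails in every nonseparable Hilbert space. The strong subsequence theorem holds exactly in the spaces whose density is below both the bounding number and the splitting number.

**Mathematics Subject Classification:** 47H09, 47H10, 47J25, 03E17

**Keywords:** countable family of nonexpansive mappings, variational inequality, AKTT-condition, rearrangement, subsequence principle, strictly pseudocontractive mapping

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the metric projection, and $\mathbb N=\{0,1,2,\dots\}$. A mapping $T:C\to C$ is *nonexpansive* if it is 1-Lipschitz, and $F(T)$ is its fixed point set. A mapping $B:C\to H$ is *$\beta$-inverse strongly monotone*, where $\beta>0$, if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ on $C$. We write
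$$VI(C,B)=\{x\in C:\langle Bx,y-x\rangle\ge0\ \ \forall y\in C\}.$$
A bounded self-adjoint operator $A$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ on $H$.

The anchored iteration of Halpern [1] and Wittmann [2] was extended by Moudafi [3], who replaced the anchor by a contraction $f$. Marino and Xu [4] added a strongly positive operator, and Iiduka and Takahashi [5] added a variational inequality constraint. Klin-eam and Suantai [6] combined these features for a single nonexpansive mapping. Bunyawat and Suantai [7] then treated a countable family by the process
$$x_{n+1}=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)T_nP_C(x_n-\lambda_nBx_n)\big).\tag{1.1}$$
They proved strong convergence under the control conditions
$$\text{(C1) }\alpha_n\to0,\qquad \text{(C2) }\sum\alpha_n=\infty,$$
$$\text{(C3) }\sum|\alpha_{n+1}-\alpha_n|<\infty,\qquad \text{(C4) }\sum|\lambda_{n+1}-\lambda_n|<\infty,$$
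and the *AKTT-condition* [8]. The latter requires $\sum_n\sup_{z\in K}\|T_{n+1}z-T_nz\|<\infty$ for bounded $K\subset C$. It is also assumed that $F(\lim T_n)=\bigcap F(T_n)$.

Less is needed when the mappings are averaged with the identity. For Halpern's iteration with one mapping, (C3) can then be dropped [9, 10]. Aoyama and Kimura [11] treated strongly nonexpansive sequences under *condition (Z)*: every weak cluster point of a bounded sequence with $z_n-T_nz_n\to0$ is a common fixed point. Nakajo, Shimoji and Takahashi [12] used, for hybrid methods, the weaker condition that tests only sequences with $z_{n+1}-z_n\to0$. All of these are hypotheses on the given sequence of mappings. Methods for arbitrary families instead return to every mapping infinitely often, either singly or inside combinations [8, 13, 14].

The common fixed point problem does not depend on how the family is numbered. Moreover, Corollary 4.3 of [7], which concerns relaxed strict pseudocontractions, is printed without the AKTT-condition. It is false in that form (Remark 4.2), but it raises the question whether a suitable numbering can replace the condition. For an index map $\sigma:\mathbb N\to\mathbb N$ and weights $\mu_n\in[0,1)$, we therefore consider
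$$\begin{cases}y_n=P_C(x_n-\lambda_nBx_n),\\ w_n=\mu_ny_n+(1-\mu_n)T_{\sigma(n)}y_n,\\ x_{n+1}=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)w_n\big).\end{cases}\tag{1.2}$$
For $A=I$, $\gamma=1$, $B=0$ and $f\equiv u$, this becomes
$$x_{n+1}=\alpha_nu+(1-\alpha_n)\big(\mu_nx_n+(1-\mu_n)T_{\sigma(n)}x_n\big).\tag{1.3}$$
In place of (C3) and (C4) we use
$$\text{(C5) }\ \{\mu_n\}\text{ is nonincreasing and }\mu_n/\alpha_n\to\infty.$$
Under (C1), this allows every constant weight in $(0,1)$.

In this paper we show that, in separable spaces and under (C1), (C2) and (C5), the existence of a good numbering is decided by a pointwise condition (Theorem 3.3). Without that condition, a consistent problem still has a strongly convergent rearrangement for steps above a prescribed nonsummable sequence (Theorem 3.2). It also has a subfamily that works in every order (Theorem 3.4). In these two results the limit is selected from a set that may be larger than the common fixed point set. Theorem 3.5 is a lower bound on the amount of averaging, and Theorem 3.6 identifies the spaces in which Theorems 3.3 and 3.4 hold. Theorem 3.7 gives what survives for (1.1) itself, namely weak convergence along a subsequence depending on the data. The orderings are shown to exist, and we do not claim to compute them.

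We know of no earlier rearrangement or subsequence theorem for these iterations. The model for Theorem 3.4 is the theorem of Komlós [15] and its permutation-invariant form due to Berkes [16]. Lemma 2.4 is a relative of the dimension-free Helly theorem [17], and its second part uses the perceptron argument [18]. Proposition 3.1 adapts the usual convergence argument to a condition of the type in [12]. The iterated limits in Theorem 3.7 follow the idea of spreading models [19].

## 2 Preliminaries

We call the data in (1.2) *admissible* if:

- $B$ is $\beta$-inverse strongly monotone and $\lambda_n\in[a,b]\subset(0,2\beta)$;
- $A$ is strongly positive with coefficient $\bar\gamma$ and $\|A\|=1$;
- $f:C\to C$ is a contraction with coefficient $\alpha\in(0,1)$, and $0<\gamma<\bar\gamma/\alpha$;
- $x_0\in C$, and $\{\alpha_n\}\subset(0,1)$ satisfies (C1) and (C2).

Put $c=\bar\gamma-\gamma\alpha\in(0,1)$ and $h=\gamma f-A$. Since $A$ is self-adjoint, $\|I-tA\|\le1-t\bar\gamma$ for $0\le t\le1$. Hence, for each nonempty closed convex $E\subset C$, the contraction $P_E(I+h)$ has a unique fixed point $q(E)$. It is the unique $q\in E$ with
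$$\langle h(q),p-q\rangle\le0\qquad\forall p\in E.\tag{2.1}$$

**Lemma 2.1** *(i) If $T:C\to C$ is nonexpansive, $z_i\rightharpoonup z$ and $z_i-Tz_i\to0$, then $Tz=z$.*

*(ii) For $0<\lambda<2\beta$, the mapping $P_C(I-\lambda B)$ is nonexpansive with fixed point set $VI(C,B)$. If $p\in VI(C,B)$, $x\in C$ and $y=P_C(x-\lambda Bx)$, then*
$$\|y-p\|^2\le\|x-p\|^2-\Big(1-\frac{\lambda}{2\beta}\Big)\|x-y\|^2.$$

*Proof.* These facts are standard [20]. For the inequality, combine $\|y-p\|^2\le\langle x-p-\lambda(Bx-Bp),y-p\rangle$ with
$$\langle Bx-Bp,y-p\rangle\ge\beta\|Bx-Bp\|^2-\|Bx-Bp\|\,\|x-y\|\ge-\frac{\|x-y\|^2}{4\beta}.\qquad■$$

**Lemma 2.2** [6] *Let the data be admissible and satisfy (C3) and (C4). If $T_n=T$ is nonexpansive for all $n$ and $F(T)\cap VI(C,B)\ne\emptyset$, then (1.1) converges strongly.*

An interval $J\subset\mathbb N$ is *short* if $\sum_{n\in J}\alpha_n\le2$. A nonnegative sequence $\{\eta_n\}$ is *negligible* if $\sum_{n\in J}\eta_n\to0$ as $\min J\to\infty$, uniformly over short intervals. Summable sequences, sequences of order $o(\alpha_n)$, and finite sums of negligible sequences are negligible. Every negligible sequence tends to zero. The next lemma is a variant of Xu's lemma [21].

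**Lemma 2.3** *Let $\{\alpha_n\}\subset(0,1)$ satisfy (C2), let $0<\theta\le1$ and $r\ge0$, and let $\{\eta_n\}$ be negligible. If $s_{n+1}\le(1-\theta\alpha_n)s_n+r\alpha_n+\eta_n$ for all large $n$, then $\limsup s_n\le r/\theta$.*

*Proof.* The numbers $t_n=\max\{s_n-r/\theta,0\}$ eventually satisfy $t_{n+1}\le(1-\theta\alpha_n)t_n+\eta_n$. Cut $\mathbb N$ into intervals $J_i=[m_i,m_{i+1})$ with $1\le\sum_{J_i}\alpha_n\le2$. For large $i$ we have $t_{m_{i+1}}\le e^{-\theta}t_{m_i}+\sum_{J_i}\eta_n$, so $t_{m_i}\to0$. Also $t_n\le t_{m_i}+\sum_{l\in J_i}\eta_l$ for $n\in J_i$. ■

Let $\{T_j\}_{j\in\mathbb N}$ be nonexpansive self-mappings of $C$, and put $V_j=I-T_j$. Each $V_j$ is 2-Lipschitz and $\frac12$-inverse strongly monotone. For infinite $M\subset\mathbb N$, define
$$F=\bigcap_jF(T_j),\qquad F_\infty(M)=\Big\{x\in C:\lim_{j\in M}\|V_jx\|=0\Big\},\qquad F_\infty=F_\infty(\mathbb N).$$
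Thus $F\subset F_\infty\subset F_\infty(M)$. We always assume $F_\infty\neq\emptyset$, so $\{V_jx\}$ is bounded for each $x$.

The set $F_\infty(M)$ is closed. It is also convex. Indeed, if $x,y\in F_\infty(M)$ and $z=tx+(1-t)y$ with $0\le t\le1$, then
$$\|V_jz\|^2=t\|T_jz-x\|^2+(1-t)\|T_jz-y\|^2-t(1-t)\|x-y\|^2,$$
and by nonexpansiveness the right side has upper limit at most zero along $M$.

A nonempty finite set $W\subset\mathbb N$ is a *$\delta$-witness* for $K\subset C$ if $\max_{j\in W}\|V_jx\|\ge\delta$ for all $x\in K$. The point of the next lemma is that the size of a witness does not depend on how far out its indices must lie.

**Lemma 2.4** *Let $K\subset C$ be nonempty, bounded, closed, convex and disjoint from $F_\infty(M)$. There are $\varepsilon,\delta>0$ and an integer $L\ge1$ such that:*

*(i) $\limsup_{j\in M}\|V_jz\|>\varepsilon$ for every $z\in K$;*

*(ii) if $z_1\in K$, $z_{i+1}=P_K(z_i-\frac12V_{j_i}z_i)$ and $\|V_{j_i}z_i\|\ge\varepsilon$ for $1\le i\le L$, then $\{j_1,\dots,j_L\}$ is a $\delta$-witness for $K$.*

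*In particular, every tail of $M$ contains a $\delta$-witness for $K$ with exactly $L$ elements.*

*Proof.* Put $\Delta=\operatorname{diam}K$ and $\rho(z)=\limsup_{j\in M}\|V_jz\|$. Suppose that $\inf_K\rho=0$, and choose $u_i\in K$ with $\rho(u_i)\to0$ and $u_i\rightharpoonup z\in K$. Along some infinite subset of $M$ we have $\|V_jz\|\to\rho(z)$ and $V_jz\rightharpoonup v$. Passing to the limit along this subset in
$$\tfrac12\|V_jz-V_ju_i\|^2\le\langle V_jz-V_ju_i,z-u_i\rangle$$
gives
$$\tfrac12\max\{\rho(z)-\rho(u_i),0\}^2\le\langle v,z-u_i\rangle+\Delta\rho(u_i).$$
Letting $i\to\infty$, we get $\rho(z)=0$, a contradiction. So (i) holds for some $\varepsilon>0$.

Choose $\delta>0$ with $\Delta\delta+\delta^2/2\le\varepsilon^2/8$, and choose $L>8\Delta^2/\varepsilon^2$. In the situation of (ii), suppose that $y\in K$ satisfies $\|V_{j_i}y\|<\delta$ for all $i$. Then $\|T_{j_i}z_i-y\|\le\|z_i-y\|+\delta$, and so
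$$\|z_{i+1}-y\|^2\le\tfrac12\|z_i-y\|^2+\tfrac12\|T_{j_i}z_i-y\|^2-\tfrac14\|V_{j_i}z_i\|^2\le\|z_i-y\|^2-\frac{\varepsilon^2}8.$$
Summing over $i$ contradicts the choice of $L$. Finally, (i) lets us choose $j_1<\dots<j_L$ successively in any tail of $M$. ■

Let $\operatorname{dens}H$ be the least cardinality of a dense subset of $H$, and fix such a subset $H_0$. A *test set* is a set
$$\{x\in C:\|x\|\le m,\ \langle g,x\rangle\ge r\},\qquad m\in\mathbb N,\ g\in H_0,\ r\in\mathbb Q.$$

**Lemma 2.5** *Let $E\subset C$ be closed and convex. If $z_i\in C$ and $z_i\rightharpoonup z\notin E$, then some test set disjoint from $E$ contains $z_i$ for all large $i$.*

*Proof.* Take an integer $m\ge\sup\|z_i\|$ and put $E_m=\{x\in E:\|x\|\le m\}$. By separation, $\sup_{x\in E_m}\langle g,x\rangle<r<\langle g,z\rangle$ for some $g\in H$ and $r\in\mathbb Q$. Since $E_m$ is bounded, $g$ can be taken in $H_0$. ■

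We say that $\sigma$ *detects* $E$ if, for every test set $K$ disjoint from $E$, there are $L$ and $\delta>0$ such that $\{\sigma(n-L),\dots,\sigma(n)\}$ is a $\delta$-witness for $K$ for all large $n$.

Finally, we recall two cardinals [22]. The *bounding number* $\mathfrak b$ is the least size of a family of functions $\mathbb N\to\mathbb N$ that no single function eventually dominates. A set $X$ *splits* $M$ if $M\cap X$ and $M\setminus X$ are both infinite. The *splitting number* $\mathfrak s$ is the least size of a family of subsets of $\mathbb N$ such that each infinite $M\subset\mathbb N$ is split by some member. Both cardinals lie between $\aleph_1$ and $2^{\aleph_0}$, and Martin's axiom implies that both equal $2^{\aleph_0}$.

## 3 Main results

We first prove the convergence theorems and then construct the examples that limit them. In this section, $\{T_j\}$ is a countable family of nonexpansive self-mappings of $C$.

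**Proposition 3.1** *Let the data be admissible and satisfy (C5). Suppose that $\sigma$ detects $F_\infty(M)$, that $E=F_\infty(M)\cap VI(C,B)\ne\emptyset$, and that $\{\|V_{\sigma(n)}p\|\}$ is negligible for every $p$ in a dense subset $D$ of $E$. Then (1.2) converges strongly to $q=q(E)$.*

*Proof.* First we derive the basic estimates. Fix $p\in D$ and put $\eta_n=\|V_{\sigma(n)}p\|$. We have $x_{n+1}=P_C(p+\zeta_n+\alpha_nh(p))$, where
$$\zeta_n=\alpha_n\gamma(f(x_n)-f(p))+(I-\alpha_nA)(w_n-p).$$
Since $\|w_n-p\|\le\|x_n-p\|+\eta_n$,
$$\|x_{n+1}-p\|\le(1-c\alpha_n)\|x_n-p\|+\alpha_n\|h(p)\|+\eta_n.\tag{3.1}$$
By Lemma 2.3, $\{x_n\}$ is bounded. Hence $\{y_n\}$ and $\{w_n\}$ are bounded too.

Put $d_n=\|x_n-y_n\|^2+\|V_{\sigma(n)}y_n\|^2$ and $\kappa_0=\min\{1-\mu_0,1-b/(2\beta)\}$. By Lemma 2.1, there is a constant $R$ such that
$$\begin{aligned}\|w_n-p\|^2&=\mu_n\|y_n-p\|^2+(1-\mu_n)\|T_{\sigma(n)}y_n-p\|^2-\mu_n(1-\mu_n)\|V_{\sigma(n)}y_n\|^2\\&\le\|x_n-p\|^2-\kappa_0\mu_nd_n+R\eta_n.\end{aligned}$$
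The projection inequality $\|x_{n+1}-p\|^2\le\langle\zeta_n+\alpha_nh(p),x_{n+1}-p\rangle$ yields
$$\|x_{n+1}-p\|^2\le\|\zeta_n\|^2+2\alpha_n\langle h(p),x_{n+1}-p\rangle.$$
By convexity, $\|\zeta_n\|^2\le\alpha_n\gamma\alpha\|x_n-p\|^2+(1-\alpha_n\bar\gamma)\|w_n-p\|^2$. Thus, with $\kappa=\kappa_0(1-\sup\alpha_n)>0$,
$$\|x_{n+1}-p\|^2\le(1-c\alpha_n)\|x_n-p\|^2-\kappa\mu_nd_n+2\alpha_n\langle h(p),x_{n+1}-p\rangle+R\eta_n.\tag{3.2}$$

Next we show that, for each fixed $L$, the sequence $\alpha_n\sum_{l=0}^Ld_{n-l}$ is negligible. Let $J$ be short with $\min J$ large, and put $J'=[\min J-L,\max J]$. Then $\sum_{J'}\alpha_n\le L+2$, and $\sum_{J'}\eta_n$ is bounded independently of $J$. Summing (3.2) over $J'$ therefore bounds $\sum_{J'}\mu_nd_n$ independently of $J$. By (C5), as $\min J\to\infty$,
$$\sum_{n\in J}\alpha_n\sum_{l=0}^Ld_{n-l}\le(L+1)\Big(\max_{n\in J}\frac{\alpha_n}{\mu_n}\Big)\sum_{n\in J'}\mu_nd_n\longrightarrow0.$$

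Next we show that for every $\varepsilon>0$ there is $L$ such that
$$\langle h(q),x_{n+1}-q\rangle\le\varepsilon+L\sum_{l=0}^Ld_{n-l}\qquad\forall n\ge L.\tag{3.3}$$
Otherwise, for each $L$ the inequality fails at some $n_L\ge L$. Its left side is bounded, so $d_{n_L-l}\to0$ for every fixed $l$. Put $z_L=x_{n_L+1}$. Since
$$\|x_{n+1}-x_n\|\le\alpha_n\|\gamma f(x_n)-Aw_n\|+2\sqrt{d_n},$$
we get $z_L-x_{n_L-l}\to0$ and $z_L-y_{n_L-l}\to0$. Therefore $V_{\sigma(n_L-l)}z_L\to0$ for every fixed $l$.

Along a subsequence, $z_L\rightharpoonup z$ and $\lambda_{n_L}\to\lambda\in[a,b]$. Lemma 2.5 and the detection property give $z\in F_\infty(M)$. Also $z_L-P_C(z_L-\lambda Bz_L)\to0$ along this subsequence, so $z\in VI(C,B)$ by Lemma 2.1. But $\langle h(q),z-q\rangle\ge\varepsilon$, which contradicts (2.1). This proves (3.3).

Finally, put
$$\chi(p)=\sup_n|\langle h(p),x_n-p\rangle-\langle h(q),x_n-q\rangle|.$$
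Inserting (3.3) in (3.2) and applying Lemma 2.3, we obtain $\limsup\|x_n-p\|^2\le2(\varepsilon+\chi(p))/c$. Let $\varepsilon\to0$, and then let $p\to q$ in $D$. Since $\chi(p)\to0$, it follows that $x_n\to q$. ■

**Theorem 3.2** *Let $H$ be separable, let $B$ be inverse strongly monotone, and suppose that $E=F_\infty\cap VI(C,B)\ne\emptyset$. Let $\tau_n>0$ with $\sum\tau_n=\infty$. There is a permutation $\sigma$ of $\mathbb N$ such that (1.2) converges strongly to $q(E)$ for all admissible data with this $B$ that satisfy (C5) and $\alpha_n\ge\tau_n$.*

*Proof.* Let $\{p_r\}_{r\in\mathbb N}$ be dense in $E$. List the test sets disjoint from $F_\infty$ as $K_1,K_2,\dots$, allowing repetitions. Take $L_s,\delta_s$ for $K_s$ from Lemma 2.4, with $L_s=\delta_s=1$ if $K_s$ is empty.

The progressions $N_s=\{2^s(2m+1)-1:m\in\mathbb N\}$, $s\ge0$, partition $\mathbb N$. For $s\ge1$, cut $N_s$ into groups of $L_s$ consecutive terms. Cut $N_0$ into singletons. Choose an infinite $Q\subset N_0$ such that $\sum_{n=m}^{m'}\tau_n>2$ whenever $m<m'$ belong to $Q$.

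We define $\sigma$ on the groups $G$ in the order of their least elements.

- If $G=\{n\}\subset Q$, let $\sigma(n)$ be the least unused index.
- Otherwise, map $G$ injectively to unused indices $j$ so large that $\|V_jp_r\|\le2^{-\max G}$ for all $r\le\max G$. If $G\subset N_s$ with $s\ge1$, require also that $\sigma(G)$ be a $\delta_s$-witness for $K_s$. Lemma 2.4 makes this possible.

The map $\sigma$ is injective, and the first rule makes it surjective. Every interval of $2^{s+2}L_s$ integers contains a whole group of $N_s$, so $\sigma$ detects $F_\infty$.

For each $r$, the sequence $\|V_{\sigma(n)}p_r\|$ is summable off $Q$ and tends to zero on $Q$. A short interval contains at most one point of $Q$, so this sequence is negligible. Proposition 3.1 completes the proof. ■

**Theorem 3.3** *Let $H$ be separable and $F\ne\emptyset$. The following are equivalent.*

*(i) $F_\infty=F$.*

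*(ii) There is a permutation $\sigma$ such that (1.2) converges strongly to $q(F\cap VI(C,B))$ for all admissible data satisfying (C5) and $F\cap VI(C,B)\ne\emptyset$.*

*(iii) There are a permutation $\sigma$ and $\mu\in(0,1)$ such that (1.3) with $\mu_n=\mu$ converges strongly to $P_Fu$ for all $u,x_0\in C$ and all nonincreasing $\{\alpha_n\}\subset(0,1)$ satisfying (C1) and (C2).*

*Proof.* Assume (i). The construction above, with $B=0$ and any $\{\tau_n\}$, gives a permutation that detects $F_\infty=F$. Detection does not involve the data, and $V_jp=0$ for all $p\in F$. So Proposition 3.1 gives (ii). Statement (iii) is a special case of (ii).

Assume (iii), and let $u\in F_\infty$. Put $\eta_n=\|V_{\sigma(n)}u\|$ and
$$\alpha_n=\min\Big\{\frac12,\ \frac1{n+2}+\sup_{m\ge n}\sqrt{\eta_m}\Big\}.$$
These steps are allowed in (iii), and $\eta_n=o(\alpha_n)$. Since $\|x_{n+1}-u\|\le(1-\alpha_n)\|x_n-u\|+\eta_n$, Lemma 2.3 gives $x_n\to u$. Hence $u=P_Fu\in F$. ■

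Under the AKTT-condition, (i) is precisely the assumption $F(\lim T_n)=\bigcap F(T_n)$ of [7]. So, under (C5), renumbering removes the summability requirement but cannot remove this assumption.

**Theorem 3.4** *Suppose that $\operatorname{dens}H<\min\{\mathfrak b,\mathfrak s\}$, as is the case when $H$ is separable. Let $B$ be inverse strongly monotone with $F_\infty\cap VI(C,B)\ne\emptyset$. There is an infinite $M\subset\mathbb N$ such that (1.2) converges strongly to $q(F_\infty(M)\cap VI(C,B))$ for every injective $\sigma:\mathbb N\to M$ and all admissible data with this $B$ that satisfy (C5).*

*Proof.* Consider the sets $\{j:\|V_jx\|>r\}$, where $r\in\mathbb Q$ and $x$ runs through a dense subset of $C$ of size at most $\operatorname{dens}H$. There are fewer than $\mathfrak s$ of them, so some infinite $M_0$ is split by none. Then $\lim_{j\in M_0}\|V_jx\|$ exists on that dense subset, and hence on $C$. In particular, $F_\infty(M)=F_\infty(M_0)$ for every infinite $M\subset M_0$.

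Let $K$ be a nonempty test set disjoint from $F_\infty(M_0)$. Take $\varepsilon,\delta,L$ from Lemma 2.4, and fix $z_1\in K$. Let $Z_m$ be the finite set of points obtained from $z_1$ by at most $L$ applications of the mappings $P_K(I-\frac12V_j)$, $j\le m$. The upper limit in Lemma 2.4(i) is now a limit, so there is an integer $g_K(m)$ with
$$\|V_jz\|\ge\varepsilon\qquad\text{for }z\in Z_m,\ j\in M_0,\ j\ge g_K(m).$$
By Lemma 2.4(ii), any $j_0<\dots<j_L$ in $M_0$ with $j_i\ge g_K(j_{i-1})$ for $1\le i\le L$ form a $\delta$-witness for $K$.

Next, let $D$ be a dense subset of $F_\infty(M_0)\cap VI(C,B)$ of size at most $\operatorname{dens}H$. For $p\in D$, choose $g_p(m)$ such that $\|V_jp\|\le2^{-m}$ whenever $j\in M_0$ and $j\ge g_p(m)$.

There are fewer than $\mathfrak b$ functions $g_K$ and $g_p$, so one function $g$ eventually dominates each of them. Choose $M=\{m_0<m_1<\cdots\}\subset M_0$ with $m_{i+1}\ge g(m_i)$. Then $\sum_{j\in M}\|V_jp\|<\infty$ for all $p\in D$. Moreover, for each $K$ as above, any $L+1$ sufficiently large distinct elements of $M$ form a $\delta$-witness. Thus every injective $\sigma:\mathbb N\to M$ detects $F_\infty(M)$, and Proposition 3.1 applies. ■

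We turn to the lower bounds. The first shows that the ratio in (C5) cannot be bounded. It applies in particular to (1.1), where $\mu_n=0$.

**Theorem 3.5** *Let $C=H$ be $\mathbb R^2$ or $\ell^2$. There are nonexpansive mappings $T_j$ with $F_\infty=F=\{0\}$ and a point $u$ with the following property. Let $\{\alpha_n\}\subset(0,1)$ satisfy (C1) and (C2), and let $\mu_n\in[0,1)$ satisfy $\mu_n\le\Lambda\alpha_n$ for a constant $\Lambda$. Then, for every $x_0$ and every map $\sigma$, the sequence (1.3) satisfies*
$$\liminf_{n\to\infty}\|x_n\|\ge\frac1{1+2\Lambda}.$$
*In $\mathbb R^2$ it diverges for every permutation $\sigma$. In $\ell^2$ it fails to converge in norm for every injective $\sigma$.*

*Proof.* Write $e_0,e_1,\dots$ for the standard basis. Put $v_j=(e_0+(-1)^je_1)/\sqrt2$ in $\mathbb R^2$, and $v_j=(e_0+e_{j+1})/\sqrt2$ in $\ell^2$. Define
$$T_jx=\|x\|v_j,\qquad u=\sqrt2\,e_0.$$
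The mappings are nonexpansive. Since $\{v_j\}$ does not converge, $F_\infty=F=\{0\}$.

Put $r_n=\|x_n\|$ and $\theta=1+2\Lambda$. As $\langle u,v_j\rangle=1$,
$$r_{n+1}\ge\langle x_{n+1},v_{\sigma(n)}\rangle\ge\alpha_n+(1-\alpha_n)(1-2\mu_n)r_n\ge\alpha_n+(1-\theta\alpha_n)r_n.$$
Thus $1/\theta-r_{n+1}\le(1-\theta\alpha_n)(1/\theta-r_n)$, and (C1) and (C2) give $\liminf r_n\ge1/\theta$.

The iterates are bounded and $\alpha_n,\mu_n\to0$, so
$$x_{n+1}-r_nv_{\sigma(n)}\to0.\tag{3.4}$$
Norm convergence of $\{x_n\}$ would therefore force norm convergence of $\{v_{\sigma(n)}\}$. This is impossible for the stated maps $\sigma$. ■

We do not treat ratios $\mu_n/\alpha_n$ that are unbounded without tending to infinity. The next theorem shows that the assumptions on $H$ in Theorems 3.3 and 3.4 are exact.

**Theorem 3.6** *Let $C=H$, and consider (1.3) with $\mu_n=\frac12$ and $x_0=0$.*

*(i) If $H$ is not separable, there are commuting orthogonal projections $T_j$ with $F_\infty=F$ such that, for every permutation $\sigma$, the iterates fail to converge to $P_Fu$ for some $u$ and some nonincreasing steps satisfying (C1) and (C2).*

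*(ii) If $\operatorname{dens}H\ge\min\{\mathfrak b,\mathfrak s\}$, there are commuting self-adjoint operators $0\le T_j\le I$ such that, for every infinite $M$, the iterates with $\alpha_n=1/(n+2)$ fail to converge weakly for some $u$ and some strictly increasing $\sigma:\mathbb N\to M$.*

*Proof.* In both parts we take an orthonormal family $\{e_\xi\}$ and numbers $t_j^\xi\in[0,1]$. We set $T_je_\xi=(1-t_j^\xi)e_\xi$ and let $T_j$ be the identity on the orthogonal complement of the family. For $u=e_\xi$ we have $x_n=s_ne_\xi$, where $s_n\in[0,1]$ and
$$s_{n+1}=\alpha_n+(1-\alpha_n)\big(1-\tfrac12t^\xi_{\sigma(n)}\big)s_n.\tag{3.5}$$

(i) Take $\aleph_1$ infinite sets $X_\xi\subset\mathbb N$ with pairwise finite intersections, for example branches of a binary tree whose nodes are numbered by $\mathbb N$. Let $t^\xi$ be the indicator of $X_\xi$. Both $F$ and $F_\infty$ equal the orthogonal complement of $\{e_\xi\}$.

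Given $\sigma$, the sets $\sigma^{-1}(X_\xi)$ also have pairwise finite intersections. So at most $L$ of them can meet every interval of length $L$. Since there are uncountably many, one of them has arbitrarily long gaps. Fix this $\xi$, and choose intervals $J_1<J_2<\cdots$ disjoint from $\sigma^{-1}(X_\xi)$ with $|J_i|=i+1$.

Put $\alpha_n=1/(i+1)$, where $i$ is least with $n\le\max J_i$. These steps are nonincreasing and satisfy (C1) and (C2). By (3.5),
$$1-s_{1+\max J_i}\le\Big(1-\frac1{i+1}\Big)^{i+1}\le e^{-1}.$$
Hence $x_n$ does not converge to $P_Fe_\xi=0$.

(ii) We first arrange that for every infinite $M=\{m_0<m_1<\cdots\}$ there is a $\xi$ with these properties:

(a) $\liminf_{j\in M}t_j^\xi=0$;

(b) for every $N$ there are arbitrarily large $r$ such that at least $r^2$ indices $j\in M$ satisfy $j\ge N$ and $t_j^\xi\ge1/r$.

If $\operatorname{dens}H\ge\mathfrak s$, let the $t^\xi$ be the indicators of the members of a splitting family of size $\mathfrak s$. Any member that splits $M$ gives (a) and (b).

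If $\operatorname{dens}H\ge\mathfrak b$, take an unbounded family of $\mathfrak b$ strictly increasing functions $g_\xi$, and put
$$t_j^\xi=1/\min\{r\ge1:g_\xi(r)\ge j\}.$$
Then $t_j^\xi\to0$ as $j\to\infty$, which gives (a). For some $\xi$ we have $g_\xi(r)\ge m_{2r^2}$ for infinitely many $r$, which gives (b).

Now fix $M$ and such a $\xi$. We build $\sigma$ by alternating two kinds of finite extension.

By (a), any finite increasing initial segment can be continued in $M$ so that $\sum t^\xi_{\sigma(n)}<\infty$. Lemma 2.3 and (3.5) would then give $s_n\to1$. So some finite extension reaches $s_n>3/4$.

For the other extension, $S_n=(n+1)s_n$ satisfies $S_{n+1}=1+(1-\frac12t^\xi_{\sigma(n)})S_n$. Thus $S_{n+1}\le\max\{S_n,2r\}$ whenever $t^\xi_{\sigma(n)}\ge1/r$. By (b), we can append $r^2$ such indices with $r$ so large that
$$s_{n+r^2}\le\max\{S_n,2r\}/r^2<1/4.$$
The resulting sequence $\{s_n\}$ diverges. ■

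In particular, the conclusion of Theorem 3.4 for $H=\ell^2(\omega_1)$ fails under the continuum hypothesis and holds under Martin's axiom with $2^{\aleph_0}>\aleph_1$. It is therefore independent of ZFC, provided ZFC is consistent.

By Theorem 3.5, rearrangements of (1.1) need not converge even weakly, and subsequences need not converge strongly. The remaining possibility always occurs.

**Theorem 3.7** *Let $H$ be any Hilbert space. Fix admissible data satisfying (C3), (C4) and $F\cap VI(C,B)\ne\emptyset$, and let $\mu_n=0$. There are an infinite $M\subset\mathbb N$ and $z\in C$, depending on these data, such that (1.2) converges weakly to $z$ for every strictly increasing $\sigma:\mathbb N\to M$.*

*Proof.* First we represent the family by one mapping on a larger space. Let $\Omega$ be the set of left-infinite sequences $\omega=(\dots,\omega_2,\omega_1)$ in $\mathbb N$. Let $\omega'$ denote $\omega$ with its last entry deleted. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a bounded real function $\varphi$ of the last $m$ entries, put
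$$\mathbb E\varphi=\lim_{\omega_m\to\mathcal U}\cdots\lim_{\omega_1\to\mathcal U}\varphi(\omega).$$
This functional is positive, linear and independent of the choice of $m$. It is unchanged when $\varphi(\omega)$ is replaced by $\varphi(\omega')$.

Consider the bounded functions $X:\Omega\to H$ that depend on finitely many entries, with the form $\mathbb E\langle X,Y\rangle$. Factoring out null functions and completing gives a Hilbert space $\hat H$, which contains $H$ as the constants. Let $\hat C$ be the closure of the $C$-valued functions. Define
$$(\hat AX)(\omega)=AX(\omega),\qquad(\hat BX)(\omega)=BX(\omega),$$
$$(\hat fX)(\omega)=f(X(\omega')),\qquad(\hat TX)(\omega)=T_{\omega_1}X(\omega'),$$
where $X$ is $C$-valued in the last three formulas. The function $\hat TX$ is bounded because $F\ne\emptyset$.

Applying $\mathbb E$ to the defining inequalities shows that these operators are well defined and extend continuously, with the same constants as before. In particular, $\hat T$ is nonexpansive and $\hat A$ is self-adjoint of norm one. The variational characterization of projections gives $P_{\hat C}X=P_C\circ X$. Constants from $F\cap VI(C,B)$ belong to $F(\hat T)\cap VI(\hat C,\hat B)$.

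Let $X_n(\omega)$ be the $n$th iterate of (1.2) when the indices $\omega_n,\dots,\omega_1$ are used in this order. Then $\{X_n\}$ is the process (1.1) in $\hat H$ for the single mapping $\hat T$. By Lemma 2.2 it converges in $\hat H$. If $z$ is the orthogonal projection of its limit onto $H$, then
$$\mathbb E\langle X_n,g\rangle\to\langle z,g\rangle\qquad\forall g\in H.\tag{3.6}$$

Next we choose $M$. By (3.1) with $\eta_n=0$, the countably many values of the functions $X_n$ lie in a set of finite diameter $\Delta$. Let $g_1,g_2,\dots$ be dense in the unit ball of the closed span of these values and $z$. Choose $n_1<n_2<\cdots$ with $n_i>i$ and
$$\Delta\prod_{l=i}^{n_i-1}(1-c\alpha_l)\le1/i.$$
Regard $\langle X_n,g_r\rangle$ as a function of the $n$ indices in their order of use. Let $\varphi_{n,r}^m$ be the function of the first $m$ indices obtained by taking the iterated limit in the others. Thus $\varphi^m_{n,r}(\mathbf a)=\lim_{j\to\mathcal U}\varphi_{n,r}^{m+1}(\mathbf a,j)$.

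Choose $j_0<j_1<\cdots$ recursively so that
$$|\varphi_{n,r}^{m+1}(\mathbf a,j_s)-\varphi_{n,r}^m(\mathbf a)|\le2^{-s}\tag{3.7}$$
whenever $1\le r\le s$, $m<n\le n_{s+1}$ and $\mathbf a\in\{j_0,\dots,j_{s-1}\}^m$. This is possible because each of these finitely many conditions holds on a set in $\mathcal U$. Put $M=\{j_s:s\in\mathbb N\}$.

Finally, let $\sigma:\mathbb N\to M$ be strictly increasing, so that $\sigma(m)=j_{s_m}$ with $s_m\ge m$. Let $n_i\le n<n_{i+1}$ and $r\le i$. Summing (3.7) over $m=i,\dots,n-1$ gives
$$|\langle x_n,g_r\rangle-\varphi_{n,r}^i(\sigma(0),\dots,\sigma(i-1))|\le2^{1-i}.$$
Step $l$ of (1.2) is a contraction with coefficient $1-c\alpha_l$, whichever index is used. So changing the first $i$ indices changes $X_n$ by at most $1/i$. Hence every value of $\varphi_{n,r}^i$ is within $1/i$ of $\mathbb E\langle X_n,g_r\rangle$. By (3.6), $\langle x_n,g_r\rangle\to\langle z,g_r\rangle$ for every $r$. Therefore $x_n\rightharpoonup z$, and $z\in C$. ■

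This weak limit need not lie in $F_\infty(M)$. In the $\ell^2$ example of Theorem 3.5, we have $F_\infty(M)=\{0\}$ for every infinite $M$, while (3.4) shows that every weak limit is nonzero.

## 4 Applications

We apply the main results to strict pseudocontractions and to countable systems of linear equations.

Mappings $U_j:C\to C$ are *uniformly $k$-strictly pseudocontractive*, where $0\le k<1$, if
$$\|U_jx-U_jy\|^2\le\|x-y\|^2+k\|(I-U_j)x-(I-U_j)y\|^2\qquad\forall x,y\in C,\ j\in\mathbb N.$$
Expanding the squares shows that this is equivalent to nonexpansiveness of every $kI+(1-k)U_j$; see also [23]. For $\nu\in[k,1)$, the process of [7, Corollary 4.3], run in the order $\sigma$, is
$$x_{n+1}=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)(\nu I+(1-\nu)U_{\sigma(n)})P_C(x_n-\lambda_nBx_n)\big).\tag{4.1}$$

**Corollary 4.1** *Let $H$ be separable, let $\{U_j\}$ be uniformly $k$-strictly pseudocontractive with $F=\bigcap F(U_j)\ne\emptyset$, and let $k<\nu<1$. The following are equivalent.*

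*(i) Every $x\in C$ with $U_jx\to x$ belongs to $F$.*

*(ii) For some permutation $\sigma$, the process (4.1) converges strongly to $q(F\cap VI(C,B))$ for all admissible data with $F\cap VI(C,B)\ne\emptyset$.*

*For $\nu=k$, the implication from (i) to (ii) fails in $\mathbb R^2$ for every $k\in[0,1)$.*

*Proof.* Put $T_j=kI+(1-k)U_j$. Then $I-T_j=(1-k)(I-U_j)$, and (4.1) is (1.2) with $\mu_n=(\nu-k)/(1-k)$. The equivalence follows from Theorem 3.3. For $\nu=k$, take $U_j=(T_j-kI)/(1-k)$ with $T_j$ from Theorem 3.5. ■

**Remark 4.2** The proof of [7, Corollary 4.3] invokes the main theorem of that paper, so the AKTT-condition was presumably intended. Without it the given order may fail, even when (i) holds and $\nu>k$. On $C=\mathbb R$, let $U_j=0$ when $j$ is a power of two, and $U_j=I$ otherwise. Take $\sigma(n)=n$, $A=I$, $\gamma=1$, $B=0$, $f\equiv1$, $x_0=0$ and $\alpha_n=1/(n+2)$. Then $F=\{0\}$, but
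$$1-x_{2^{i+1}}\le\frac{2^i+2}{2^{i+1}+1}\to\frac12.$$

**Corollary 4.3** *Let $H$ be separable, let $\langle\phi_j,x\rangle=r_j$, $j\in\mathbb N$, be a consistent system with $\|\phi_j\|=1$, and let $P_j$ be the projection onto the $j$th hyperplane. The following are equivalent.*

*(i) Every $\phi_j$ lies in the closed span of the weak cluster points of $\{\phi_j\}$.*

*(ii) For some permutation $\sigma$, the process $x_{n+1}=\alpha_nu+(1-\alpha_n)P_{\sigma(n)}x_n$ converges strongly to the solution nearest to $u$, for all $u,x_0$ and all $\{\alpha_n\}\subset(0,1)$ satisfying (C1) and (C2).*

*Proof.* Apply Theorem 3.3 with $C=H$, $T_j=2P_j-I$ and $\mu_n=\frac12$. Let $p$ be a solution and $W$ the set of weak cluster points. Then $F=p+\{\phi_j:j\in\mathbb N\}^\perp$ and $F_\infty=p+W^\perp$. These sets coincide exactly when (i) holds. ■

**Example 4.4** In $\ell^2$, let $r_j=0$ and $\phi_j=(e_{m(j)}+e_{j+1})/\sqrt2$, where $2^{m(j)}$ is the largest power of two dividing $j+1$. Every $e_i/\sqrt2$ is a weak cluster point. So the only solution is $0$, and Corollary 4.3 supplies a convergent rearrangement.

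For $j\ne l$ we have $|\langle\phi_j,\phi_l\rangle|\le\frac12$, and hence $\|P_j\phi_j-P_l\phi_j\|\ge\sqrt3/2$. Thus no rearrangement or subsequence satisfies the AKTT-condition. Moreover, $z_j=e_0-\sqrt2\langle e_0,\phi_j\rangle e_{j+1}$ is fixed by $P_j$, and $z_j\rightharpoonup e_0\ne0$. Thus no rearrangement satisfies condition (Z). Consequently, no renumbering of this family meets the hypotheses used in [7, 8, 11].
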